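# Extreme value representations of discrete choice prox-functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which discrete choice prox-functions on the simplex come from a generalized extreme value (GEV) model. The criterion is a single inequality for the density of the differences of utility shocks. For $n$ alternatives it also gives the smallest possible GEV scale up to a factor of order $\ln n$. A multinomial probit model has exactly the prox-function, and hence the choice probabilities, of a GEV model if and only if the precision matrix of its differences is a graph Laplacian. Models with independent log-concave shocks and mixed logit models with normal coefficients always have such a representation. For independent and identically distributed shocks the smallest scale grows exponentially in $n$, unless the model is the logit. For normal shocks its growth rate is $1.220\ldots$ We apply these results to the consumption cycle of consumer theory.

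## 1 Introduction

A vector $\epsilon$ of random utility shocks defines a surplus function and its convex conjugate,
$$
E(u)=\mathbb E\max_{1\le i\le n}\big(u^{(i)}+\epsilon^{(i)}\big),\qquad E^*(p)=\sup_{u\in\mathbb R^n}\ \langle p,u\rangle-E(u).
$$
Müller, Nesterov and Shikhman [10] proposed to use $E^*$ as a prox-function on the simplex. Their best estimates of its convexity parameter concern the generalized extreme value models of McFadden [9]. We recall these models, with the emphasis on the prox-function.

**Definition 1 (GEV type).** A function $G:(0,\infty)^n\to(0,\infty)$ is a *generating function of scale* $\mu>0$ if

- (G1) $G$ is homogeneous of degree $1/\mu$;
- (G2) $G(x)\to\infty$ whenever one coordinate of $x$ tends to infinity;
- (G3) the partial derivatives of $G$ in $k$ distinct variables are continuous, nonnegative for odd $k$, and nonpositive for even $k\ge2$.

By [9], $\exp(-G(e^{-y}))$ is then a distribution function on $\mathbb R^n$, and its surplus function is
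$$
E(u)=\mu\ln G(e^u)+\mu\gamma, \tag{1}
$$
where $\gamma$ is Euler's constant. For an arbitrary vector of shocks, we say that $E^*$ is *of GEV type with scale $\mu$* if $E$ has the form (1). The infimum of such scales is denoted by $\mu_*$, with $\mu_*=\infty$ if there are none.

A prox-function can be of GEV type although the shocks used to define it have no extreme value distribution. Indeed, $E^*$ is unchanged if one random variable of mean zero is added to all shocks, and this variable may depend on $\epsilon$ in any way. We therefore ask:

> Which discrete choice prox-functions are of GEV type, and how large must their scale be?

Two known facts frame this question.

**(a)** The GEV class is dense. Dagsvik [2] showed that the choice probabilities of random utility models can be approximated by those of GEV models. Fosgerau, McFadden and Bierlaire [4] showed that cross-nested logit models suffice. These theorems do not say whether a given model, such as the probit, belongs to the class.

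**(b)** The GEV class is proper. Let $\mathcal A$ be the set of symmetric matrices with nonpositive off-diagonal entries and zero row sums, that is, of weighted graph Laplacians. The Hessian of every twice differentiable surplus function lies in $\mathcal A$. For GEV models, the proof of [10, Theorem 3] uses the stronger inclusion
$$
\nabla^2E(u)-\tfrac1\mu\big(\operatorname{diag}(p)-pp^T\big)\in\mathcal A,\qquad p=\nabla E(u).
$$
This is the case $k=2$ of (G3). Every higher order imposes further nonlinear restrictions on $E$.

Section 2.2 reduces all these restrictions to one inequality. This inequality can be decided for the standard models of discrete choice. It holds whenever the differences of shocks are totally positive (Section 2.3.1). For the probit it holds precisely when the precision matrix of the differences belongs to $\mathcal A$ (Section 2.3.2). It also holds for generalized nested logit models with light-tailed random coefficients (Section 2.3.3). In all these cases approximation can be replaced by equality.

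Section 2.4 treats independent and identically distributed (IID) shocks. We show that the scale is exponentially large in $n$ for every model except the logit, and we find the exact rate for log-concave shocks. Section 3 interprets the results within the consumption cycle of [10].

**Notation.** Throughout, $n\ge2$, $N=\{1,\dots,n\}$ and $h_k=1+\frac12+\dots+\frac1k$, with $h_0=0$. The vector of ones is $e$, and the coordinate vectors are $e_j$. For $S\subseteq N$, the vector $y_S$ agrees with $y$ on $S$ and vanishes elsewhere, and $\mathbb R_+^S$ is the set of nonnegative vectors supported on $S$. The operator $\partial_S$ differentiates once in each variable from $S$. Exponentials of vectors, maxima $x\vee y$ and minima $x\wedge y$ are taken componentwise. We put
$$
\operatorname{osc}(u)=\max_iu^{(i)}-\min_iu^{(i)},\qquad H=\{u\in\mathbb R^n: u^{(n)}=0\}.
$$
A set or function is *invariant* if it is unchanged by all shifts $u\mapsto u+te$. A *cut* of $S$ is an unordered pair $\{A,B\}$ of disjoint nonempty sets with union $S$.

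## 2 Prox-functions of GEV type

### 2.1 Additive random utility models

We work under the following conditions.

**Assumption 1.**

- (R1) The distribution of $\epsilon$ is absolutely continuous, with finite mean and support $\mathbb R^n$.
- (R2) The derivatives $\partial_SE$ exist and are continuous for all $S\subseteq N$.

Condition (R1) is the standing assumption of [10]. It ensures that $\partial_iE(u)$ is the probability of choosing alternative $i$. Condition (R2) is necessary for (1), so it excludes no prox-function of GEV type.

For nonempty $S\subseteq N$ we define the invariant functions
$$
w_S=(-1)^{|S|-1}\partial_SE,\qquad w=w_N.
$$
One may think of $w_S(u)$ as the density of the event that the alternatives in $S$ tie for the maximal utility. The next lemma records this standard fact in the form we need.

**Lemma 1 (Tie densities).** *The restriction of $w$ to $H$ is the density of $\epsilon^{(n)}e-\epsilon$. Equivalently, for all Borel functions $\chi\ge0$,*
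$$
\int_{\mathbb R}\mathbb E\,\chi(te-\epsilon)\,dt=\int_{\mathbb R^n}\chi(u)\,w(u)\,du. \tag{2}
$$
*Moreover, $w_S\ge0$, and for almost all $u$,*
$$
w_S(u)=\int_{\mathbb R_+^{N\setminus S}}w(u+y)\,dy. \tag{3}
$$
*Conversely, assume (R1), and let an invariant function $w$ satisfy (2). If all integrals in (3) are finite and continuous in $u$, then (R2) holds and (3) is valid everywhere.*

**Proof.** We have
$$
w_{\{i\}}(u)=\mathbb P\big(\epsilon^{(i)}-\epsilon^{(j)}\ge u^{(j)}-u^{(i)}\text{ for all }j\ne i\big).
$$
This is a joint survival function, and its signed mixed derivative in the variables $j\neq i$ is the continuous function $w$. Hence $w$ is the corresponding density. This gives (2), as well as (3) for singletons.

Now let $i\in S$. Integrate both sides of (3) over a box in the variables from $S\setminus\{i\}$. In both cases the result is the alternating sum of $w_{\{i\}}$ over the corners of the box. Thus (3) holds almost everywhere, and $w_S\geq 0$ by continuity.

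For the converse, denote the integral in (3) by $\tilde w_S$. By (2), $\tilde w_{\{i\}}=\partial_iE$. For $j\notin S$ we have $\tilde w_S(u)=\int_0^\infty\tilde w_{S\cup\{j\}}(u+te_j)\,dt$. Continuity gives $\partial_j\tilde w_S=-\tilde w_{S\cup\{j\}}$. $\square$

### 2.2 The representation criterion

The criterion compares the density of a full tie with products of tie densities across cuts.

**Definition 2 (Cut constant).** Put
$$
Q_S=\sum_{\text{cuts }\{A,B\}\text{ of }S}w_Aw_B,\qquad Q=Q_N.
$$
The *cut constant* $\Lambda$ is the least number such that
$$
Q(u)\le\Lambda\,w(u)\quad\text{for all }u\in\mathbb R^n.
$$
We set $\Lambda=\infty$ if no such number exists.

This inequality passes to all subsets of alternatives with the same constant.

**Lemma 2 (Passage to subsets).** *If $\Lambda<\infty$, then $Q_S\le\Lambda w_S$ for every nonempty $S\subseteq N$.*

**Proof.** We use downward induction on $|S|$. Let $j\notin S$. Each cut of $S\cup\{j\}$ other than $\{S,\{j\}\}$ is obtained by adding $j$ to one side of a cut of $S$. Therefore
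$$
\partial_j(\Lambda w_S-Q_S)=-\big(\Lambda w_{S\cup\{j\}}-Q_{S\cup\{j\}}\big)-w_Sw_{\{j\}}\le0.
$$
By (3), for almost every $u$ and all nonempty $A\subseteq S$, we have $w_A(u+te_j)\to0$ as $t\to\infty$ through the integers. So $\Lambda w_S-Q_S$ decreases to zero along almost every line in direction $e_j$. It is continuous, and hence nonnegative everywhere. $\square$

Choice probabilities are positive by (R1), so the case $|S|=2$ shows that $\Lambda>0$.

**Theorem 1 (Criterion for GEV type).** *The conjugate $E^*$ is of GEV type if and only if $\Lambda<\infty$. In that case the admissible scales form the interval $[\mu_*,\infty)$, and*
$$
\frac{\Lambda}{h_{n-1}}\le\mu_*\le\Lambda.
$$

**Proof.** For a given $\mu$, formula (1) leaves only one candidate:
$$
G(e^u)=\Gamma(u):=\exp\big(E(u)/\mu-\gamma\big).
$$
It satisfies (G1) because $E(u+te)=E(u)+t$. It satisfies (G2) because $E(u)\ge u^{(i)}+\mathbb E\epsilon^{(i)}$. Condition (G3) says that
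$$
g_S:=(-1)^{|S|-1}\,\frac{\partial_S\Gamma}{\Gamma}\ge0\quad\text{for all nonempty }S\subseteq N. \tag{4}
$$
For a partition $\mathcal P$ of a subset of $N$, write $g^{\mathcal P}=\prod_{B\in\mathcal P}g_B$.

*Necessity.* Assume (4). Faà di Bruno's formula for $E=\mu\ln\Gamma+\mu\gamma$ gives
$$
w_S=\mu\sum_{\mathcal P\text{ partition of }S}(|\mathcal P|-1)!\;g^{\mathcal P}. \tag{5}
$$
Insert this into the definition of $Q$. A partition of $N$ with $k$ blocks appears once for each division of its blocks into two nonempty groups. Its total coefficient is
$$
\frac{\mu^2}2\sum_{a=1}^{k-1}\binom ka(a-1)!\,(k-a-1)!=\frac{\mu^2k!}2\sum_{a=1}^{k-1}\frac1{a(k-a)}=\mu^2(k-1)!\,h_{k-1}.
$$
All terms are nonnegative, so
$$
Q=\mu^2\sum_{\mathcal P\text{ partition of }N}(|\mathcal P|-1)!\;h_{|\mathcal P|-1}\,g^{\mathcal P}\le\mu h_{n-1}w. \tag{6}
$$

*Sufficiency.* Let $\mu\ge\Lambda$. We prove by induction on $|S|$ that $0\le\mu g_S\le w_S$. For singletons, $\mu g_S=w_S$. In general, fix $i\in S$ and apply $\partial_{S\setminus\{i\}}$ to the identity $\mu\,\partial_i\Gamma=\Gamma\,\partial_iE$. Leibniz's rule yields
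$$
\mu g_S=w_S-\sum_{A:\ i\in A\subsetneq S}w_A\,g_{S\setminus A}.
$$
The sum contains one term for each cut of $S$. By induction it lies between $0$ and $Q_S/\mu$. Lemma 2 gives $Q_S/\mu\le w_S$, which completes the induction.

*The set of scales.* Increasing the scale replaces $\Gamma$ by a positive multiple of $\Gamma^a$ with $0<a<1$. This replaces $g_S$ by
$$
\sum_{\mathcal P\text{ partition of }S}a\prod_{j=1}^{|\mathcal P|-1}(j-a)\cdot g^{\mathcal P},
$$
so (4) is preserved. Finally, (4) is a closed condition on $\mu>0$. $\square$

**Example 1 (Both bounds are attained).** For the multinomial logit of scale $\tau$, take $\mu=\tau$. Then $g_S=0$ for $|S|\ge2$, and (5)–(6) give $Q=\tau h_{n-1}w$. Hence $\mu_*=\tau=\Lambda/h_{n-1}$.

For $n=2$ we always have $\mu_*=\Lambda$. If $D$ is the distribution function of $\epsilon^{(1)}-\epsilon^{(2)}$, the criterion reads $D(1-D)\le\mu D'$. This special case is classical in the theory of bivariate extremes; see Tiago de Oliveira [14]. $\square$

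The cut constant also has a probabilistic description. We say that two vectors *cross* if each exceeds the other in some coordinate.

**Lemma 3 (Maxima of two copies).** *Let $\bar\epsilon$ be an independent copy of $\epsilon$. Then $\Lambda$ is the least constant such that, for all invariant Borel sets $\mathcal B$,*
$$
\frac12\int_{\mathbb R}\mathbb P\big(\epsilon\vee(\bar\epsilon-te)\in\mathcal B,\ \ \epsilon\text{ and }\bar\epsilon-te\text{ cross}\big)\,dt\le\Lambda\,\mathbb P(\epsilon\in\mathcal B). \tag{7}
$$

**Proof.** Integrate $w(-x)w(-\bar x)$ over the crossing pairs $(x,\bar x)$ for which $z=x\vee\bar x$ satisfies $z\in\mathcal B$ and $0\le z^{(n)}\le1$. We evaluate this integral in two ways.

First use (2), writing $x=\epsilon+se$ and $\bar x=\bar\epsilon+(s-t)e$. Integration in $s$ leaves twice the left side of (7).

Next split the domain according to $A=\{i:x^{(i)}>\bar x^{(i)}\}$ and $B=N\setminus A$. On each part, $x=z-y_B$ and $\bar x=z-y_A$ with $y\ge0$. By (3), integration in $y$ gives $w_A(-z)w_B(-z)$. Each cut occurs twice.

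Consequently, the left side of (7) equals $\int_{H\cap\mathcal B}Q(-z)\,dz$. Since $\mathbb P(\epsilon\in\mathcal B)=\int_{H\cap\mathcal B}w(-z)\,dz$, the claim follows. $\square$

A GEV distribution is stable under maxima of independent copies. By Theorem 1 and Lemma 3, the domination (7) is enough to obtain exact stability without changing the prox-function.

### 2.3 Models of GEV type

#### 2.3.1 Totally positive differences

Recall that $V$ is *submodular* if $V(x\vee y)+V(x\wedge y)\le V(x)+V(y)$ for all $x,y$. The function $e^{-V}$ is then called totally positive of order two. An invariant $C^2$ function is convex and submodular exactly when its Hessian lies in $\mathcal A$ everywhere.

**Theorem 2 (Total positivity).** *Assume (R1), and let (2) hold with $w=e^{-V}$, where $V:\mathbb R^n\to\mathbb R$ is invariant, convex and submodular. Then $E^*$ is of GEV type.*

**Proof.** A log-concave density decays exponentially, and $\operatorname{osc}$ is a norm on $H$. Hence there are $C,c>0$ with
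$$
w(u)\le Ce^{-c\operatorname{osc}(u)}. \tag{8}
$$
If $y\ge0$ has a zero coordinate, then $\operatorname{osc}(u+y)\ge\max_iy^{(i)}-\operatorname{osc}(u)$. By dominated convergence the integrals in (3) are finite and continuous. Lemma 1 gives (R2).

Fix a cut $\{A,B\}$ of $N$. For $y\ge0$ define
$$
\delta(v,y)=V(v-y_A)+V(v-y_B)-V(v-y)-V(v).
$$
By (3), $w_A(u)w_B(u)=\int_{\mathbb R^n_+}w(u+y_B)\,w(u+y_A)\,dy$. This can be written as
$$
\frac{w_A(u)\,w_B(u)}{w(u)}=\int_{\mathbb R_+^n}w(u+y)\,e^{-\delta(u+y,\,y)}\,dy. \tag{9}
$$
So far submodularity has not been used.

We claim that $\delta(v,y)$ is nondecreasing in $y$. Let $y'_A\ge y_A$. The points $v-y'_A$ and $v-y_A-y_B$ have maximum $v-y_A$ and minimum $v-y'_A-y_B$. Submodularity therefore gives
$$
V(v-y'_A)-V(v-y'_A-y_B)\ge V(v-y_A)-V(v-y_A-y_B).
$$
The same argument applies to $y_B$, which proves the claim. With $s=\min_iy^{(i)}$, invariance of $V$ now yields
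$$
\delta(v,y)\ge\delta(v,se)=V(v-se_A)+V(v+se_A)-2V(v)\ge0.
$$

In (9), write $u+y=v+te$ with $v\in H$. For fixed $v$, replace $t$ by $s=t+\min_i(v^{(i)}-u^{(i)})$. Both substitutions preserve Lebesgue measure, and the condition $y\ge0$ becomes $s\ge0$. Thus
$$
\frac{w_A(u)\,w_B(u)}{w(u)}\le\int_H\int_0^\infty w(v)\,e^{-\delta(v,se)}\,ds\,dv. \tag{10}
$$
The right side does not depend on $u$. It is finite, because (8) and the triangle inequality give
$$
w(v)e^{-\delta(v,se)}\le w(v)e^{-\delta(v,se)/2}=\sqrt{w(v-se_A)\,w(v+se_A)}\le Ce^{-c\max\{\operatorname{osc}(v),\,s\}}.
$$
Summing over the cuts shows that $\Lambda<\infty$, and Theorem 1 applies. $\square$

**Corollary 1 (Independent log-concave shocks).** *If the shocks are independent with positive log-concave densities $f_1,\dots,f_n$ on $\mathbb R$, then $E^*$ is of GEV type.*

**Proof.** Here
$$
w(u)=\int_{\mathbb R}\prod_{i=1}^nf_i(s-u^{(i)})\,ds.
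$$
The integrand is log-concave and totally positive of order two in $(s,u)$. Integrating out a variable preserves the first property by Prékopa [11], and the second by Karlin and Rinott [6]. Theorem 2 applies. $\square$

#### 2.3.2 Multinomial probit

For normal shocks, total positivity is also necessary. Let $\epsilon$ be normal with mean $m$ and positive definite covariance matrix $\Sigma$. The *precision matrix of the differences* is
$$
\Theta=\Sigma^{-1}-\frac{\Sigma^{-1}ee^T\Sigma^{-1}}{e^T\Sigma^{-1}e}.
$$
It is positive semidefinite with kernel $\mathbb Re$.

**Theorem 3 (GEV type of the probit).** *The probit conjugate $E^*$ is of GEV type if and only if $\Theta\in\mathcal A$, that is, $\Theta_{ij}\le0$ for all $i\ne j$. In this case*
$$
\mu_*\le\frac{\sqrt\pi}2\sum_{\text{cuts }\{A,B\}\text{ of }N}\Big(\sum_{i\in A,\,j\in B}|\Theta_{ij}|\Big)^{-1/2}.
$$

**Proof.** Integrating the normal density along $e$ gives $w=e^{-V}$ with
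$$
V(u)=\tfrac12(u+m)^T\Theta(u+m)+\text{const}.
$$
Hence (R2) and (9) hold for every $\Theta$, and $\delta(v,y)=-y_A^T\Theta y_B$.

If $\Theta\in\mathcal A$, then $V$ is submodular and
$$
\delta(v,se)=s^2\,e_A^T\Theta e_A=s^2\sum_{i\in A,\,j\in B}|\Theta_{ij}|.
$$
The last sum is positive because $e_A\notin\mathbb Re$. Evaluating (10) and applying Theorem 1 gives the stated bound.

Now let $\Theta_{ij}>0$ for some $i\ne j$. Choose a cut with $i\in A$ and $j\in B$, and put $u=-T(e_i+e_j)$ with $T>0$. Restrict the integral in (9) to $y=T(e_i+e_j)+z$ with $z\in[0,1]^n$. On this cube $w(u+y)=w(z)$ is bounded below by a positive constant, and
$$
y_A^T\Theta y_B\ge\Theta_{ij}T^2-C(T+1)
$$
with $C$ independent of $T$. Thus (9) tends to infinity with $T$, and $\Lambda=\infty$. $\square$

**Example 2 (Covariance structures).**

(i) *Independent shocks.* If the variances are $1/\tau_i$, then $\Theta_{ij}=-\tau_i\tau_j/\sum_k\tau_k$ for $i\neq j$. Every independent probit is therefore of GEV type.

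(ii) *Three alternatives.* Let $d_{ij}=\operatorname{Var}(\epsilon^{(i)}-\epsilon^{(j)})$. For distinct $i,j,k$, the entry $\Theta_{ij}$ is a positive multiple of $d_{ij}-d_{ik}-d_{kj}$. So the trinomial probit is of GEV type exactly when these three variances satisfy the triangle inequalities.

(iii) *Two dimensions of differentiation.* Arrange four alternatives in a $2\times2$ table. Let each shock be the sum of independent normal effects: a row effect of variance $a$, a column effect of variance $b$, and an individual effect of variance $1$. The row, column and interaction contrasts are eigenvectors of $\Theta$, with eigenvalues $\frac1{1+2a}$, $\frac1{1+2b}$ and $1$. Entries of $\Theta$ for two alternatives in a common row or column are negative. The remaining off-diagonal entries equal
$$
\frac14\Big(1-\frac1{1+2a}-\frac1{1+2b}\Big).
$$
Hence this model is of GEV type if and only if $ab\le\frac14$. $\square$

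#### 2.3.3 Random coefficients

A generalized nested logit (GNL) model [15] is given by
$$
G(e^u)=\sum_{\ell}Z_\ell^{\mu_\ell/\mu},\qquad Z_\ell=\sum_{i=1}^n\big(\sigma_{i\ell}\,e^{u^{(i)}}\big)^{1/\mu_\ell}.
$$
Here $\ell$ ranges over finitely many nonempty nests, $0<\mu_\ell\le\mu$, and the shares $\sigma_{i\ell}\ge0$ satisfy $\sum_\ell\sigma_{i\ell}=1$. Random coefficients add an independent random vector to the GNL shocks.

**Theorem 4 (Mixed GNL).** *Let $\epsilon=\xi+\eta$, where $\xi$ follows a GNL model and $\eta$ is independent of $\xi$ with finite mean. Put $\tau=\min_\ell\mu_\ell$. If*
$$
K=\mathbb E\exp\big(2n\operatorname{osc}(\eta)/\tau\big)<\infty,
$$
*then $E^*$ is of GEV type, and $\mu_*\le\mu h_{n-1}K^2$. Conversely, if $E^*$ is of GEV type, then $\mathbb E\exp(c\operatorname{osc}(\eta))<\infty$ for some $c>0$.*

**Proof.** Mark the quantities belonging to $\xi$ by a superscript $0$. Put
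$$
q_\ell=\frac{Z_\ell^{\mu_\ell/\mu}}{G(e^u)},\qquad p_{i\ell}=\frac{(\sigma_{i\ell}e^{u^{(i)}})^{1/\mu_\ell}}{Z_\ell}.
$$
Differentiation gives
$$
g_S^0=\frac1\mu\sum_\ell q_\ell\prod_{j=1}^{|S|-1}\Big(\frac j{\mu_\ell}-\frac1\mu\Big)\prod_{i\in S}p_{i\ell},
$$
where all coefficients are nonnegative. Let $R=\operatorname{osc}(\eta)/\tau$. Replacing $u$ by $u+\eta$ multiplies each $q_\ell$ and each $p_{i\ell}$ by a factor in $[e^{-R},e^R]$. Using $|S|+1\le2|S|$ and then (5), we obtain
$$
e^{-2|S|R}\,w_S^0(u)\le w_S^0(u+\eta)\le e^{2|S|R}\,w_S^0(u).
$$
The functions $w_S^0$ are bounded and continuous. Hence (R2) holds for $\epsilon$, with $w_S(u)=\mathbb E\,w_S^0(u+\eta)$. Jensen's inequality gives $w_S\le K^{|S|/n}w_S^0$ and $w\ge w^0/K$. By (6),
$$
Q\le KQ^0\le K\mu h_{n-1}w^0\le K^2\mu h_{n-1}w.
$$
Theorem 1 proves the first assertion.

For the converse, Lemma 1 shows that $\epsilon^{(i)}-\epsilon^{(j)}$ is distributed as a difference of two, possibly dependent, Gumbel variables. Its moment generating function is therefore finite near zero. By independence, the same holds for $\eta^{(i)}-\eta^{(j)}$. $\square$

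**Example 3 (Mixed logit).** Every mixed logit or mixed nested logit with normal or bounded coefficients is of GEV type, whatever their correlations. A single lognormal coefficient on an attribute that varies across the alternatives gives a model that is not. Also, every probit model, including those excluded by Theorem 3, becomes of GEV type after adding IID Gumbel shocks of arbitrarily small scale. $\square$

### 2.4 The smallest scale for IID shocks

Let the shocks be IID with distribution function $F$ and density $f$, satisfying (R1). We write $\mu_*(n)$ and $\Lambda(n)$ to display the number of alternatives. The maximum of one shock and an independent copy lowered by $t$ has distribution function and density
$$
F_t(x)=F(x)F(x+t),\qquad f_t(x)=f(x)F(x+t)+F(x)f(x+t).
$$

**Theorem 5 (Dichotomy for IID shocks).** *If $F$ is a Gumbel distribution of scale $\tau$, then $\mu_*(n)=\tau$ for all $n$. For every other $F$ there is $\kappa>0$ such that $\mu_*(n)\ge e^{\kappa n}$ for all large $n$.*

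**Proof.** The first assertion is Example 1.

Suppose that every $F_t$ is a translate of $F$. We recall the classical argument that $F$ is then Gumbel; compare Yellott [16]. The function $L=-\ln F$ is a continuous decreasing bijection from $\mathbb R$ to $(0,\infty)$, and its translates are closed under addition. Thus $rL$ is a translate of $L$ for every positive integer $r$, and hence for every positive rational $r$. It follows that $M(z)=L^{-1}(e^z)$ satisfies
$$
M(z+z')-M(z)=M(z')-M(0)
$$
for all $z$ and a dense set of $z'$. By continuity $M$ is affine, so $F$ is Gumbel.

Now let $F$ not be Gumbel. Some $F_{t_0}$ is not a translate of $F$. Its uniform distance to $F(\cdot-c)$ is positive and continuous in $c$, and tends to $1$ as $|c|\to\infty$. Hence there are $d>0$ and a bounded open interval $I\ni t_0$ such that
$$
\sup_x|F_t(x)-F(x-c)|\ge3d\quad\text{for all }t\in I,\ c\in\mathbb R.
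$$
Let $\mathcal B\subset\mathbb R^n$ consist of the vectors whose empirical distribution function has uniform distance at least $2d$ from every translate of $F$. This set is closed and invariant.

By the Dvoretzky–Kiefer–Wolfowitz inequality [8], the empirical distribution function of $n$ IID variables deviates from the true one by at least $x$ with probability at most $2e^{-2nx^2}$. Therefore
$$
\mathbb P(\epsilon\in\mathcal B)\le2e^{-8nd^2},\qquad \mathbb P\big(\epsilon\vee(\bar\epsilon-te)\notin\mathcal B\big)\le2e^{-2nd^2}\quad(t\in I).
$$
For each $t$, full support implies that $\epsilon$ and $\bar\epsilon-te$ cross with probability tending to one. If (R2) fails for some $n$, then $\mu_*(n)=\infty$. Otherwise Lemma 3 and dominated convergence give
$$
\Lambda(n)\ge\big(|I|/4-o(1)\big)\,e^{8nd^2}.
$$
Theorem 1 completes the proof. $\square$

For log-concave shocks the scale is finite by Corollary 1, and we can identify its growth rate.

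**Theorem 6 (Growth rate of the scale).** *Let $f$ be positive and log-concave on $\mathbb R$. Then*
$$
\lim_{n\to\infty}\mu_*(n)^{1/n}=\rho:=\sup_{t\ge0}\rho_t,\qquad\text{where}\quad\rho_t=\inf_{c\in\mathbb R}\ \sup_{x\in\mathbb R}\frac{f_t(x)}{f(x-c)}.
$$
*Moreover, $1\le\rho\le2$.*

**Proof.** By Theorem 1 it suffices to find the limit of $\Lambda(n)^{1/n}$. For $t\ge0$ put
$$
a(x,t)=f(x)F(x+t),\qquad b(x,t)=F(x)f(x+t).
$$
The function $F$ is log-concave, so $F/f$ is nondecreasing. Hence $b(x,t)\le a(x,t)\le f(x)$, which gives $\rho_t\le2$. Also $\rho_t\ge1$, since $f_t$ and $f$ are densities.

By (3),
$$
w_A(u)=\int_{\mathbb R}\prod_{i\in A}f(s-u^{(i)})\prod_{i\notin A}F(s-u^{(i)})\,ds.
$$
Multiply two such integrals, sum over the cuts, and call the smaller integration variable $s$ and the larger one $s+t$. With $a_i=a(s-u^{(i)},t)$ and $b_i=b(s-u^{(i)},t)$, we get
$$
Q(u)=\int_0^\infty\!\!\int_{\mathbb R}J\,ds\,dt,\qquad J=\prod_{i=1}^n(a_i+b_i)-\prod_{i=1}^na_i-\prod_{i=1}^nb_i. \tag{11}
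$$

*Upper bound.* Let $k(x,t)=b(x,t)/f(x)$. There are $C,\kappa>0$ such that
$$
k(x,t)\le C\big(e^{-\kappa|x+t|}+e^{-\kappa t}\big). \tag{12}
$$
To see this, choose $x_0$ at which the right derivative of $\ln f$ is negative. For $x\ge x_0$, concavity of $\ln f$ gives $f(x+t)/f(x)\le e^{-\kappa t}$. For $x\le x_0$, the ratio $F(x)/f(x)$ is bounded, and $f(x+t)$ decays exponentially in $|x+t|$.

The supremum in the definition of $\rho_t$ is lower semicontinuous and coercive in $c$, so it has a minimizer $c_t$. These minimizers are bounded uniformly in $t$, because $2f(-c_t)\ge f_t(0)\ge f(0)F(0)$. We have two bounds on $J$:
$$
J\le\rho^n\prod_if(s-u^{(i)}-c_t),
$$
$$
J\le\sum_jb_j\prod_{i\ne j}(a_i+b_i)\le2^n\prod_if(s-u^{(i)})\sum_jk(s-u^{(j)},t).
$$
Take their geometric mean with weights $1-\theta$ and $\theta$, where $0<\theta<1$. Put $s'=s-(1-\theta)c_t$. Log-concavity of $f$, estimate (12) and boundedness of $c_t$ give
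$$
J\le C'\rho^n2^{\theta n}\prod_if(s'-u^{(i)})\sum_j\Big(e^{-\theta\kappa|s'-u^{(j)}+t|}+e^{-\theta\kappa t}\Big).
$$
For each $t$, change the inner variable in (11) from $s$ to $s'$. The resulting bound no longer involves $c_t$. Integrating it first in $t$, we obtain
$$
Q(u)\le C_\theta\,n\,\rho^n2^{\theta n}\,w(u),
$$
with $C_\theta$ independent of $n$ and $u$. Letting $\theta\to0$ shows that $\limsup\Lambda(n)^{1/n}\le\rho$.

*Lower bound.* Fix $t\ge0$ and $0<\rho'<\rho_t$. The functions
$$
\varphi_x(c)=\ln f_t(x)-\ln f(x-c)-\ln\rho'
$$
are convex and coercive. The compact intervals $\{\varphi_x\le0\}$, some of which may be empty, have no common point. By Helly's theorem on the line, there are $x_1,x_2$ with $\max\{\varphi_{x_1},\varphi_{x_2}\}>0$ everywhere.

Separate the convex set $\{z\in\mathbb R^2: z\ge(\varphi_{x_1}(c),\varphi_{x_2}(c))\text{ for some }c\}$ from the open negative quadrant. This gives $\alpha\in[0,1]$ with $\alpha\varphi_{x_1}+(1-\alpha)\varphi_{x_2}\ge0$. Equivalently, for all $s$,
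$$
f(x_1+s)^\alpha f(x_2+s)^{1-\alpha}\le P/\rho',\qquad P:=f_t(x_1)^\alpha f_t(x_2)^{1-\alpha}.
$$
Let $u$ have $n_1=\lceil\alpha(n-1)\rceil$ coordinates equal to $-x_1$, and all others equal to $-x_2$. With $\nu=n_1-\alpha(n-1)\in[0,1)$, Hölder's inequality gives
$$
w(u)\le(P/\rho')^{n-1}\int_{\mathbb R}f(x_1+s)^\nu f(x_2+s)^{1-\nu}\,ds\le(P/\rho')^{n-1}.
$$

Given $\theta\in(0,1)$, choose a small square $[0,d]\times[t,t+d]$ of points $(s,t')$ on which $f_{t'}(x_j+s)\ge(1-\theta)f_t(x_j)$ for $j=1,2$. On this square the ratios $a_i/(a_i+b_i)$ stay in a compact subset of $(0,1)$, independent of $n$. Thus $J\ge\frac12\prod_i(a_i+b_i)$ there for large $n$. By (11),
$$
Q(u)\ge c'(1-\theta)^nP^{n-1}
$$
for some $c'>0$ independent of $n$. Hence $\liminf\Lambda(n)^{1/n}\ge(1-\theta)\rho'$. Since $\theta$, $\rho'$ and $t$ were arbitrary, the theorem follows. $\square$

**Corollary 2 (Scale of the independent probit).** *Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For IID standard normal shocks,*
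$$
\lim_{n\to\infty}\mu_*(n)^{1/n}=\max_{x\in\mathbb R}\ 2\,\Phi(x)\,e^{-x^2/2}=1.220\ldots
$$

**Proof.** Put $\Psi(x,y)=\phi(x)\Phi(y)+\Phi(x)\phi(y)$, so that $f_t(x)=\Psi(x,x+t)$. We first show that $\Psi$ is maximal on the diagonal. Its upper limit at infinity is at most $\phi(0)$, whereas $\Psi(\frac12,\frac12)>\phi(0)$. So the maximum is attained at a critical point. There $x=r(y)$ and $y=r(x)$, where $r=\phi/\Phi$.

We have $r'\le0$ by log-concavity of $\Phi$. We also have $r'>-1$, because $1+r'(x)$ is the variance of a standard normal variable conditioned to be at most $x$. It follows that $x=y$. Consequently,
$$
\bar\rho:=\max_x2\Phi(x)e^{-x^2/2}=\frac{\max f_0}{\phi(0)}=\frac{\max\Psi}{\phi(0)}.
$$
Since $\phi\le\phi(0)$, we get $\rho_0\ge\bar\rho$. It remains to prove $\rho_t\le\bar\rho$ for all $t\ge0$.

Completing squares shows that
$$
\frac{f_t(x)}{\phi(x-c)}=e^{c^2+ct}\int_0^\infty\phi(y-z)\,\psi(z)\,dz, \tag{13}
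$$
where $y=x+t+c$ and $\psi(z)=e^{-cz}+e^{-(c+t)z}$. The derivative of the integral with respect to $y$ is
$$
\phi(y)\Big(\psi(0)+\int_0^\infty e^{yz-z^2/2}\,\psi'(z)\,dz\Big).
$$
If $c\ge0$, then $\psi'\le0$ and the bracket is nonincreasing in $y$. Hence, for $c\geq 0$, every critical point of (13) as a function of $x$ is a global maximum.

Let $t_0=4\phi(0)$. We have $f_t'(0)=\frac12\phi(t)(t_0-t)$. For $t\le t_0$ there is therefore $c\ge0$ with $f_t'(c)=0$, and for $t=t_0$ we take $c=0$. With this choice, $x=c$ is a critical point of (13). Thus
$$
\rho_t\le\sup_x\frac{f_t(x)}{\phi(x-c)}=\frac{f_t(c)}{\phi(0)}\le\bar\rho.
$$
For $t\ge t_0$ take $c=0$. Then $\psi(z)=1+e^{-tz}$ decreases in $t$. So the supremum of (13) is at most its value for $t=t_0$, which is at most $\bar\rho$.

Theorem 6 gives the limit. The maximum is attained at the solution $x=0.506\ldots$ of $x\Phi(x)=\phi(x)$. $\square$

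We close this section by comparing the results with earlier work.

**Remark 1 (Characterizations and approximations).** Smith [13] characterizes GEV models through their choice probabilities. The relation between surplus functions and extreme value generating functions is developed in [4]. The reformulation (4) belongs to this circle of ideas, and we do not claim it as new. The contribution of Theorem 1 is to replace it by one inequality in which the unknown scale does not appear.

That the scale can always be increased corresponds to adding the logarithm of a positive stable variable to all shocks, as in Cardell [1] and Galichon [5]. Theorem 4 implies that every surplus function is a uniform limit of GEV surplus functions, in line with [2, 4]: truncate $\epsilon$ and add small IID Gumbel shocks. Approximation by small Gumbel shocks is the device of McFadden and Train [7]. We are not aware of an earlier exact GEV representation of a probit or normally mixed logit model with $n\ge3$, or of results on the growth of the smallest scale. $\square$

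**Remark 2 (Total positivity in extremes).** The hypothesis of Theorem 2 is studied by Röttger, Engelke and Zwiernik [12] under the name of extremal total positivity. They show that it amounts to $\Theta\in\mathcal A$ in the Gaussian case, and to the triangle inequalities of Example 2(ii) when $n=3$. They also verify it for differences of independent log-concave variables.

The condition plays a different role there. It is imposed on the extremal functions of a multivariate Pareto distribution, and the Gaussian case, the Hüsler–Reiss model, exists for every $\Theta$. In Theorem 3 the differences of the max-stable vector itself are required to be Gaussian, and $\Theta\in\mathcal A$ decides whether such a vector exists. $\square$

## 3 Economic application

In the consumption cycle of [10, Section 3.3], a consumer monitors $n$ qualities of goods. After step $k$, a vector $s\in\mathbb R^n$ records the average consumption of each quality relative to its standard. The consumer observes this vector with errors. The *perceived Leontief utility* is
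$$
U_k(s,\epsilon)=\min_{1\le i\le n}\Big(s^{(i)}-\frac{\epsilon^{(i)}}{\sqrt{k+1}}\Big),
$$
and we call the minimizing index the *perceived bottleneck*. The next internal price of a quality is its probability of being the perceived bottleneck, divided by its standard. Demand is then determined by these prices.

Let us add a *common error* $\zeta$ to all qualities. It describes a general optimism or pessimism of the consumer, and it may depend on $\epsilon$. The perceived bottleneck is the same in every realization, so all internal prices, demands and duality gaps remain unchanged. Only the perceived utility is affected. Our results decide when it can be given an extreme value distribution.

**Theorem 7 (Consumption cycle with a common error).** *Under Assumption 1, the following are equivalent for $\mu>0$:*

1. *$\mu\ge\mu_*$.*
2. *On an extension of the probability space there is a common error $\zeta$ of mean zero such that $-\sqrt{k+1}\,U_k(s,\epsilon+\zeta e)$ has a Gumbel distribution of scale $\mu$ for all $s\in\mathbb R^n$ and $k\ge0$.*

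*For such $\zeta$, the perceived utility is independent of the perceived bottleneck.*

**Proof.** Put $\tilde\epsilon=\epsilon+\zeta e$ and $u=-\sqrt{k+1}\,s$. The variable in statement 2 is $\max_i(u^{(i)}+\tilde\epsilon^{(i)})$. Let $\Gamma=\exp(E/\mu-\gamma)$ as before.

Assume statement 1. By Theorem 1 there is a GEV vector $\hat\epsilon$ of scale $\mu$ with surplus function $E$. By Lemma 1, the differences of $\hat\epsilon$ and of $\epsilon$ have the same joint distribution. Draw $\tilde\epsilon^{(n)}$ from the conditional distribution of $\hat\epsilon^{(n)}$ given the differences of $\hat\epsilon$, evaluated at the differences of $\epsilon$. Set $\zeta=\tilde\epsilon^{(n)}-\epsilon^{(n)}$. Then $\tilde\epsilon$ is distributed as $\hat\epsilon$. Its surplus function equals both $E$ and $E+\mathbb E\zeta$, so $\mathbb E\zeta=0$. Moreover,
$$
\mathbb P\Big(\max_i\big(u^{(i)}+\tilde\epsilon^{(i)}\big)\le r\Big)=\exp\big(-e^{-r/\mu}\,\Gamma(u)\big), \tag{14}
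$$
which proves statement 2.

Conversely, assume statement 2. The maximum is Gumbel with scale $\mu$ and mean $E(u)$, so (14) holds. Hence $y\mapsto\exp(-a\Gamma(-y))$ is a distribution function for every $a>0$. Its derivatives in distinct variables are nonnegative. Dividing them by $a$ and letting $a\to0$ gives (4), and thus statement 1.

The last assertion is the known invariance property of GEV models; see [3]. Indeed, by (14), the joint density of the maximizing index $i$ and the maximal value $r$ is
$$
\partial_iE(u)\cdot\frac1\mu\,e^{-r/\mu}\,\Gamma(u)\exp\big(-e^{-r/\mu}\,\Gamma(u)\big),
$$
which is a product of a function of $i$ and a function of $r$. $\square$

Consider a consumer with normal errors and $\Theta\in\mathcal A$. By Theorems 3 and 7, no record of purchases or internal prices distinguishes this consumer from a GEV consumer whose perceived utility says nothing about which quality is lacking. If $\Theta\notin\mathcal A$, no GEV consumer has the same price update for all $s$.

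Even when the two descriptions agree on behavior, they can differ greatly on perceived utility. For IID standard normal errors, $\epsilon^{(1)}+\zeta$ has standard deviation $\pi\mu/\sqrt6$. By Corollary 2, the standard deviation of the common error is therefore at least
$$
\frac{\pi\,\mu_*(n)}{\sqrt6}-1=(1.220\ldots)^{\,n+o(n)}.
$$
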